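# A short proof of the linear scalarization theorem for quasi weak and quasi proper efficient solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Huerga, Jiménez, Luc and Novo characterized the $(C,h)$-quasi weak and quasi proper efficient solutions of a finite-dimensional multiobjective problem by linear scalarization. They assume that $C$ is coradiant and that a near subconvexlikeness condition holds. For weak solutions they also assume solidity, together with free disposal or convexity of $C$. We prove their three necessary conditions by one short argument, in which the weight is the shortest vector of an explicit convex set and no separation or alternative theorem is quoted. In two of the three statements we exclude one degenerate case (a single feasible point, at which the error vanishes), and we show that they can fail there. The same device proves their existence theorem for proper subgradients, under its cone hypotheses but without coradiance.

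**Keywords** Multiobjective optimization · Quasi efficiency · Linear scalarization · Point of least norm · Vector subdifferential

**Mathematics Subject Classification** 90C29 · 90C26 · 49J52

## 1 Introduction

Quasi efficient solutions, which go back to Loridan [15], are approximate solutions whose admissible error varies with the decision variable. After the extensions in [9,10], Huerga, Jiménez, Luc and Novo [13] gathered many such notions into one definition, governed by a set $C$ and an error function $h$.

No single statement of [13] is labelled as the main theorem. We take it to be the characterization of quasi weak and quasi proper efficient solutions by linear scalarization, that is, Theorems 4–6 and Corollaries 1–2 (numbering follows the authors' manuscript). Its substance lies in three necessary conditions, which are treated separately there:

- Theorem 5(a) is quoted from [9, Theorem 4.1].
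- Theorem 5(b) is obtained from [8, Lemma 3.1], two reformulations of weak efficiency, and the separation of a closed cone from an open cone.
- Theorem 6 is referred to an adaptation of the reasoning in [9].

The two cones separated in [13] are at distance zero from each other. One therefore needs the general separation theorem, which is usually proved by Hahn–Banach extension or by a limit of strong separations. Here we keep only a compact convex part $B$ of the open cone: one point for weak solutions, and the convex hull of the unit vectors of the ordering cone for proper solutions. If $M$ denotes the closed cone, then

*the shortest vector of $M+B$ is a scalarizing weight.*

Thus one proof replaces three, and the separation theorem is replaced by the derivative of a quadratic polynomial. The weight is also explicit, and no result on quasi efficiency or coradiant sets is imported.

The ingredients have earlier sources. Lemma 1 is the textbook nearest point argument (see [16]). Separation from a cone with a compact base is classical in the theory of proper efficiency [1,2,14], and the scalarization of approximate proper solutions is studied in [7]. Near subconvexlikeness comes from [18]. The cone $M$, its disjointness from an open cone, and the use of coradiance all appear in [13]. Our contribution is to arrange these ideas into one elementary and complete proof. Gutiérrez [6] has since obtained linear scalarizations for further notions of quasi efficiency. Our comparison is with the proofs as presented in [13], and we have not made a line-by-line comparison with [6] or [9].

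Section 2 fixes the notation and proves the nearest point lemma. Section 3 recalls the solution concepts. Section 4 contains the proof of the main theorem and, for completeness, that of the nonlinear scalarization theorem of [13]. Section 5 deals with the existence of proper subgradients, and Section 6 concludes.

## 2 Preliminaries

All spaces carry the Euclidean norm. Cones contain the origin, and $\operatorname{cone}A=\bigcup_{t\ge0}tA$. A set $A$ is *solid* if $\operatorname{int}A\ne\emptyset$, and *coradiant* if $tA\subset A$ for all $t\ge1$. We write
$$A^+=\{\xi:\langle\xi,a\rangle\ge0\ \ \forall a\in A\}.$$
If $P$ is a convex cone, then
$$\operatorname{int}P+P\subset\operatorname{int}P, \tag{1}$$
because the left-hand side is an open subset of $P$.

Throughout, $D\neq\{0\}$ is a closed, convex and pointed cone in $\mathbb R^n$, and
$$D^{s+}=\{\xi:\langle\xi,d\rangle>0\ \ \forall d\in D\setminus\{0\}\},\qquad B_D=\operatorname{conv}\{d\in D:\|d\|=1\}.$$
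The set $B_D$ is compact, since the convex hull of a compact subset of $\mathbb R^n$ is compact [17, Theorem 17.2]. It lies in $D\setminus\{0\}$, which is convex by pointedness. Every element of $D\setminus\{0\}$ is a positive multiple of an element of $B_D$.

The problem is to minimize $f:\mathbb R^m\to(\mathbb R\cup\{+\infty\})^n$, in the order defined by $D$, over a nonempty set $S\subset\operatorname{dom}f=\{x:f(x)\in\mathbb R^n\}$.

**Lemma 1** *Let $M$ be a closed convex cone and $B$ a nonempty compact convex set with $M\cap(-B)=\emptyset$. Then $M+B$ has a point $\xi$ of least norm, and*
$$\langle\xi,y\rangle\ge0\quad\forall y\in M,\qquad \langle\xi,b\rangle\ge\|\xi\|^2>0\quad\forall b\in B.$$

*Proof* The set $M+B$ is nonempty, closed and convex, and it omits $0$. Hence it has a point $\xi\ne0$ of least norm. For $z\in M+B$, the function $t\mapsto\|\xi+t(z-\xi)\|^2$ attains its minimum over $[0,1]$ at $0$, so $\langle\xi,z-\xi\rangle\ge0$. Take $z=\xi+y$ and $z=b$. ∎

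## 3 Quasi efficiency

We recall the setting of [13]. Let $h:\mathbb R^m\times\mathbb R^m\to\mathbb R_+$ satisfy $h(x,z)>0$ whenever $x\ne z$. Three families of sets are used:

- $\mathcal H$ consists of the nonempty sets $C\subset\mathbb R^n$ with $C\cap(-D)=\emptyset$. In particular, $0\notin C$.
- $\overline{\mathcal H}$ consists of the sets $C\in\mathcal H$ with $\operatorname{cl}\operatorname{cone}C\cap(-D)=\{0\}$.
- $\mathcal G(C)$ consists of the solid pointed convex cones $D'$ with $D\setminus\{0\}\subset\operatorname{int}D'$ and $C\cap(-\operatorname{int}D')=\emptyset$.

Once $x_0\in S$ and $C\in\mathcal H$ are given, we abbreviate
$$u(x)=f(x)-f(x_0),\qquad h_0(x)=h(x,x_0),\qquad F(x)=u(x)+h_0(x)C.$$
For $G\subset\mathbb R^n$, we call $x_0$ *$G$-undominated* if
$$-u(x)\notin h_0(x)G\qquad\forall x\in S\setminus\{x_0\}.$$

**Definition 1** ([13]) Let $x_0\in S$ and $C\in\mathcal H$. The point $x_0$ is

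(i) *quasi efficient*, written $x_0\in\mathrm{QE}(f,S,C,h)$, if it is $C$-undominated;

(ii) *quasi weak efficient* (for solid $C$), written $x_0\in\mathrm{QWE}(f,S,C,h)$, if it is $\operatorname{int}C$-undominated;

(iii) *quasi proper efficient* (for $C\in\overline{\mathcal H}$), written $x_0\in\mathrm{QPE}(f,S,C,h)$, if it is $(C+\operatorname{int}D')$-undominated for some $D'\in\mathcal G(C)$.

## 4 Scalarization results

Let $\varphi:\mathbb R^n\to\mathbb R$ and $\alpha\ge0$. We write $x_0\in\mathrm{SAE}_S(f,\varphi,\alpha)$ if $x_0\in S$ and
$$\varphi(u(x))+\alpha h_0(x)\ge0\qquad\forall x\in S.$$
The set $\mathrm{SSAE}_S(f,\varphi,\alpha)$ is defined by requiring instead the strict inequality for all $x\in S\setminus\{x_0\}$. We put $\kappa_E(\varphi)=\inf_{e\in E}\varphi(e)$, and we identify a vector $\xi$ with the function $\langle\xi,\cdot\rangle$.

If $\varphi$ is positively homogeneous, $x\ne x_0$ and $-u(x)=h_0(x)g$, then
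$$\varphi(u(x))+\alpha h_0(x)=h_0(x)\big(\varphi(-g)+\alpha\big). \tag{2}$$
This identity gives all the sufficient conditions of this section.

### 4.1 Linear scalarization

We begin with the easy direction, [13, Theorem 4], whose argument is essentially unchanged.

**Theorem 1** *Let $C\in\mathcal H$, $\xi\in C^+\setminus\{0\}$ and $\kappa=\kappa_C(\xi)$. Then:*

*(a) $\mathrm{SSAE}_S(f,\xi,\kappa)\subset\mathrm{QE}(f,S,C,h)$;*

*(b) $\mathrm{SAE}_S(f,\xi,\kappa)\subset\mathrm{QWE}(f,S,C,h)$ if $C$ is solid;*

*(c) $\mathrm{SAE}_S(f,\xi,\kappa)\subset\mathrm{QPE}(f,S,C,h)$ if $C\in\overline{\mathcal H}$ and $\xi\in D^{s+}$.*

*Proof* The right-hand side of (2) is $h_0(x)(\kappa-\langle\xi,g\rangle)$. It is nonpositive for $g\in C$ and negative for $g\in\operatorname{int}C$, which gives (a) and (b). In (c), the cone $D'=\{y:\langle\xi,y\rangle>0\}\cup\{0\}$ belongs to $\mathcal G(C)$, and the same expression is negative for $g\in C+\operatorname{int}D'$. ∎

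Given a convex cone $K$, the mapping $F$ is *nearly $K$-subconvexlike* on $S$ if $\operatorname{cl}\operatorname{cone}(F(S)+K)$ is convex, where $F(S)=\bigcup_{x\in S}F(x)$ (see [18]). We shall also use the condition
$$h_0(x)>0\quad\text{for some }x\in S. \tag{3}$$
It fails only when $S=\{x_0\}$ and $h(x_0,x_0)=0$. It is not stated in [13], but Example 1 shows that it cannot be omitted where we assume it.

Parts (a), (b) and (c) of the main theorem below are Theorems 5(a), 5(b) and 6 of [13], respectively.

**Theorem 2** *Let $C\in\mathcal H$ be coradiant and $x_0\in S$. Assume one of the following.*

*(a) $D$ is solid, $C+D=C$, (3) holds, $F$ is nearly $D$-subconvexlike on $S$, and $x_0\in\mathrm{QWE}(f,S,C,h)$.*

*(b) $C$ is convex, $\operatorname{cone}C$ is solid, $F$ is nearly $\operatorname{cone}C$-subconvexlike on $S$, and $x_0\in\mathrm{QWE}(f,S,C,h)$.*

*(c) $C\in\overline{\mathcal H}$, (3) holds, $F$ is nearly $D$-subconvexlike on $S$, and $x_0\in\mathrm{QPE}(f,S,C,h)$.*

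*Then $x_0\in\mathrm{SAE}_S(f,\xi,\kappa_C(\xi))$ for some $\xi\in C^+\setminus\{0\}$. In case (c), $\xi$ can be chosen in $D^{s+}\cap C^+$.*

*Proof* Choose convex cones $K\subset P$ and a compact convex set $B\subset U:=\operatorname{int}P$ according to the table, where $D'$ is the cone provided by Definition 1(iii).

| Case | $K$ | $P$ | $B$ |
|---|---|---|---|
| (a) | $D$ | $D$ | one point of $U$ |
| (b) | $\operatorname{cone}C$ | $\operatorname{cone}C$ | one point of $U$ |
| (c) | $D$ | $D'$ | $B_D$ |

In every case,
$$0\notin C+U\quad\text{and}\quad x_0\text{ is }(C+U)\text{-undominated}. \tag{4}$$
In (c) this is the definition. In (a) and (b) we have $C+P\subset C$, so the open set $C+U$ lies in $\operatorname{int}C$, and (4) follows. (For the inclusion in (b), note that $c+tc'=(1+t)\frac{c+tc'}{1+t}\in C$ whenever $c,c'\in C$ and $t\ge0$.)

By (4), the set $Z=\mathbb R^n\setminus(-U)$ contains $C$ and every $F(x)$ with $x\in S\setminus\{x_0\}$. It is closed and invariant under positive scaling, so it is a cone and also contains $F(x_0)=h_0(x_0)C$. Moreover, $Z+K\subset Z$ by (1). Therefore
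$$M:=\operatorname{cl}\operatorname{cone}(F(S)+K)\subset Z.$$

The cone $M$ is convex by hypothesis, and it misses $-B\subset-U$. Let $\xi$ be the point of least norm of $M+B$. By Lemma 1, $\xi$ is positive on $B$. Hence $\xi\ne0$, and $\xi\in D^{s+}$ in case (c). Since $F(S)\subset M$, the lemma also gives
$$\langle\xi,u(x)\rangle+h_0(x)\langle\xi,c\rangle\ge0\qquad\forall x\in S,\ \forall c\in C. \tag{5}$$

If (3) holds, then (5) shows that $\xi$ is bounded below on the coradiant set $C$, so $\xi\in C^+$. Otherwise we are in case (b) with $F(S)=\{0\}$, so $C\subset K\subset M$ and again $\xi\in C^+$. Taking the infimum over $c\in C$ in (5) finishes the proof. ∎

Theorems 1 and 2 together give the characterizations in [13, Corollaries 1 and 2].

**Corollary 1** *Let $C\in\mathcal H$ be coradiant. If the assumptions of Theorem 2(a), or those of Theorem 2(b), other than the efficiency of $x_0$, hold at every $x_0\in S$, then*
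$$\mathrm{QWE}(f,S,C,h)=\bigcup_{\xi\in C^+\setminus\{0\}}\mathrm{SAE}_S(f,\xi,\kappa_C(\xi)).$$
*If the corresponding assumptions of Theorem 2(c) hold at every $x_0\in S$, then*
$$\mathrm{QPE}(f,S,C,h)=\bigcup_{\xi\in D^{s+}\cap C^+}\mathrm{SAE}_S(f,\xi,\kappa_C(\xi)).$$

When (3) fails, the scalar inequality reads $0\ge0$. The conclusions of (a) and (c) then say only that $C^+\setminus\{0\}$ and $D^{s+}\cap C^+$, respectively, are nonempty. This need not be true.

*Example 1* Let $D=\mathbb R^2_+$, $S=\{x_0\}$ and $h(x,z)=\|x-z\|$. Put $a=(2,1)$, $a'=(1,2)$ and
$$C=\{y:\langle a,y\rangle>0\}\cup\{y:\langle a',y\rangle>0\}.$$
The set $C$ is coradiant, belongs to $\overline{\mathcal H}$, and satisfies $C+D=C$. The cone $\{y:\langle a,y\rangle\ge0,\ \langle a',y\rangle\ge0\}$ belongs to $\mathcal G(C)$. As the only feasible point, $x_0$ is therefore both quasi weak and quasi proper efficient. Also, $\operatorname{cl}\operatorname{cone}(F(S)+D)=D$ is convex. However,
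$$C^+=\mathbb R_+a\cap\mathbb R_+a'=\{0\}.$$
So Theorems 5(a) and 6 of [13], read literally, fail in this degenerate case.

*Remark 1* In case (c), the weight found above is as strictly positive as possible. Let $\eta\in D^+\cap C^+$ be any unit vector with $x_0\in\mathrm{SAE}_S(f,\eta,\kappa_C(\eta))$. Then $\eta\in M^+$. Writing $\xi=y+b$ with $y\in M$ and $b\in B_D$, we get
$$\min_{d\in B_D}\langle\eta,d\rangle\le\langle\eta,b\rangle\le\langle\eta,\xi\rangle\le\|\xi\|\le\min_{d\in B_D}\Big\langle\frac{\xi}{\|\xi\|},d\Big\rangle .$$
For $D=\mathbb R^n_+$, this says that $\xi/\|\xi\|$ maximizes the smallest coordinate among all such weights. This is an instance of the classical minimum norm duality [16]; see [11, Theorem 1] for a recent use with improvement sets.

### 4.2 Nonlinear scalarization

We include [13, Theorem 7] for completeness. The idea of the proof is that of [13], and we claim no novelty for it.

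Let $C\in\overline{\mathcal H}$, $D'\in\mathcal G(C)$ and $q\in D\setminus\{0\}$, and put $U=\operatorname{int}D'$. Then $q\in U$ and $0\notin U$. Consider the Gerstewitz functional [4,5]
$$\varphi_{D',q}(y)=\inf\{t\in\mathbb R:tq-y\in D'\}.$$
For large positive $t$ we have $tq-y\in U$. For large negative $t$ we have $y-tq\in U$, which excludes $tq-y\in D'$ by (1). Hence $\varphi_{D',q}$ is finite. It is sublinear because $D'$ is a convex cone. Finally, (1) and the openness of $U$ give
$$\varphi_{D',q}(y)<t\iff y\in tq-U. \tag{6}$$

**Theorem 3** *Let $C\in\overline{\mathcal H}$ and $q\in D\setminus\{0\}$.*

*(a) $\mathrm{QPE}(f,S,C,h)\subset\bigcup_{D'\in\mathcal G(C)}\mathrm{SAE}_S(f,\varphi_{D',q},\kappa_C(\varphi_{D',q}))$.*

*(b) If $C=E+\operatorname{int}D'$ with $D'\in\mathcal G(C)$ and $\emptyset\ne E\subset\mathbb R^n\setminus\{0\}$, then $\mathrm{QPE}(f,S,C,h)\subset\mathrm{SAE}_S(f,\varphi_{D',q},\kappa_E(\varphi_{D',q}))$.*

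*(c) If $C\subset\lambda q+\operatorname{int}D'$ with $D'\in\mathcal G(C)$ and $\lambda>0$, then $\mathrm{SAE}_S(f,\varphi_{D',q},\lambda)\subset\mathrm{QPE}(f,S,C,h)$.*

*Proof* Write $\varphi=\varphi_{D',q}$. Suppose that $E$ is nonempty, $0\notin E+U$, and $x_0$ is $(E+U)$-undominated. By (6), $\kappa_E(\varphi)\ge0$ and
$$0\le\varphi(u(x)+h_0(x)e)\le\varphi(u(x))+h_0(x)\varphi(e)\qquad\forall x\in S\setminus\{x_0\},\ \forall e\in E.$$
Hence $x_0\in\mathrm{SAE}_S(f,\varphi,\kappa_E(\varphi))$. Taking $E=C$ proves (a).

In (b), the set $C=E+U$ omits $0$ and is open. So $C\subset C+\operatorname{int}D''$ for every solid cone $D''$, since $\operatorname{int}D''$ contains arbitrarily short vectors. Every quasi proper efficient point is therefore $(E+U)$-undominated, and the preceding paragraph applies.

In (c), every $g\in C+U$ lies in $\lambda q+U$, so $\varphi(-g)+\lambda<0$ by (6). The assertion follows from (2). ∎

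## 5 Existence of proper subgradients

For $C\in\overline{\mathcal H}$ and $x_0\in\operatorname{dom}f$, the proper $(C,h)$-subdifferential of [13] is
$$\partial^{\mathrm{PE}}_{C,h}f(x_0)=\{T:\mathbb R^m\to\mathbb R^n\text{ linear}:\ x_0\in\mathrm{QPE}(f-T,\operatorname{dom}f,C,h)\}.$$
The next result is proved in [13, Theorem 8] for coradiant $C$, by means of the cone separation theorem [14, Theorem 3.22] and the scalarization of subgradients. Lemma 1 gives it directly, and coradiance is not needed.

**Theorem 4** *Let $C\in\overline{\mathcal H}$ and $x_0\in\operatorname{dom}f$. Suppose that a closed convex cone $M\subset\mathbb R^m\times\mathbb R^n$ satisfies*

*(a) $(x-x_0,y)\in M$ for all $x\in\operatorname{dom}f$ and $y\in F(x)$;*

*(b) $M\cap(-(\{0\}\times D))=\{(0,0)\}$.*

*Then $\partial^{\mathrm{PE}}_{C,h}f(x_0)\ne\emptyset$.*

*Proof* By (b), Lemma 1 applies with $B=\{0\}\times B_D$. It yields $(x^*,y^*)\in M^+$ with $y^*$ positive on $B_D$. Put $Tx=-\langle x^*,x\rangle\,y^*/\|y^*\|^2$. By (a),
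$$\langle y^*,\,u(x)-T(x-x_0)+h_0(x)c\rangle\ge0\qquad\forall x\in\operatorname{dom}f,\ \forall c\in C. \tag{7}$$

We now dilate $D$ in the standard way [3,12]. The set
$$W=\{y:\langle y^*,y\rangle>0\}\setminus(-\operatorname{cl}\operatorname{cone}C)$$
is open and invariant under positive scaling. It contains the compact set $B_D$ because $C\in\overline{\mathcal H}$. Hence it contains an open $\varepsilon$-neighbourhood $V$ of $B_D$, and $V$ is convex. The convex cone $D'=\operatorname{cone}V$ satisfies
$$D\setminus\{0\}\subset\operatorname{int}D'=D'\setminus\{0\}\subset W.$$
Thus $D'$ is pointed and belongs to $\mathcal G(C)$, and $y^*$ is positive on $\operatorname{int}D'$.

By (7), the vector $u(x)-T(x-x_0)+h_0(x)c$ never lies in $-\operatorname{int}D'$. Therefore $T\in\partial^{\mathrm{PE}}_{C,h}f(x_0)$. ∎

## 6 Conclusions

The three necessary conditions for linear scalarization in [13] follow from one construction, the point of least norm of $M+B$. Once efficiency is written in the form (4), the weak and proper cases differ only in the choice of the cones and of the compact set $B$. The hypotheses are those of [13], except that two of the statements exclude a one-point case in which they can be false. Applied in the product space, the same construction proves the existence theorem for proper subgradients without assuming that $C$ is coradiant.
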